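\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hist}{\operatorname{Hist}}
\newcommand{\Hash}{\operatorname{HASH}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\MSet}[1]{\left\{\!\left\{#1\right\}\!\right\}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}

\setlist{leftmargin=*}
\title{Hasse Refinement Determines the Hyperbolic Volume\\of Geometric Ideal Triangulations}
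\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplicial message passing is known to miss orientability and homology. We prove that it nevertheless determines a global invariant of hyperbolic three-manifolds. Let $K$ be a geometric ideal triangulation of a manifold with cusps or with totally geodesic boundary. Let $L$ be any ideal triangulation that color refinement on the rank-labeled Hasse graph does not distinguish from $K$. Then $L$ is geometric, consists of the same hyperbolic tetrahedra, and has the same volume. Covering theory does not account for this: we construct arbitrarily large families of indistinguishable geometric triangulations whose manifolds are pairwise incommensurable. The proof rests on an identity for tetrahedra. Every symmetric interaction among their six edges, summed around an edge, can be computed exactly in four cover-only rounds. On geometric triangulations with $n$ tetrahedra, the worst-case depth needed to determine the volume is $\Theta(n)$. The lower bound holds at edge degree at most eight and allows an error linear in $n$. When edge degrees and the squared edge length per tetrahedron are bounded, a constant-width network of depth $4T$ estimates the volume per tetrahedron with error $O(T^{-1/2})$.
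\end{abstract}

\section{Introduction}

Simplicial networks exchange messages among the vertices, edges and higher cells of a complex \cite{bodnar}. One purpose of this design is to make the shape of the underlying space available to a model, and triangulated manifolds now serve as a benchmark for it \cite{mantra}. Baris showed that the usual four-channel rule has the same stable partition as ordinary color refinement on the Hasse graph \cite{baris}. What these networks can learn about a space is therefore a question about that refinement.

The known answers are mostly negative. Counting cells gives the Euler characteristic. Orientability, planarity and homology are lost, since equally large complexes with a common cover cannot be told apart \cite{eitan}. That argument leaves open the invariants that multiply under covers. In dimension three the central example is hyperbolic volume, which is a topological invariant by Mostow--Prasad rigidity.

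There is good reason to expect the volume to be lost as well. It is computed from nonlinear gluing equations, which record the position of each edge inside each tetrahedron \cite{nz}. Hasse refinement passes only unordered multisets between consecutive ranks. It is given neither the gluing maps nor the cyclic order of the tetrahedra around an edge.

We show that the volume survives. If one ideal triangulation is geometric, meaning that its tetrahedra are straight and nondegenerate in the hyperbolic metric, then every Hasse-equivalent ideal triangulation is geometric with the same volume. The stable color of a tetrahedron determines its shape, and the stable color of any one cell determines the volume per tetrahedron. The network receives no lengths, coordinates or orientations. Refinement does lose the gluing: one table of nine colors is realized by infinitely many commensurability classes of manifolds.

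Two ingredients give the result. The first is a four-round identity, which lets an edge compute its total dihedral angle even when it cannot locate itself in the individual tetrahedra. The second is convexity, which lets us average a solution of the gluing equations over color classes. We also determine the order of the depth required. Linear depth suffices, and it is necessary even for approximation. An explicit network does better when the geometric edge lengths are moderate.

\section{Related Work}

\paragraph{Refinement and the topology of complexes.}
Bodnar et al.\ introduced simplicial color refinement \cite{bodnar}. Baris proved the bounds $h_{2t}\preceq g_t\preceq h_t$ between the Hasse and four-channel colorings, and simulated interactions through one witness in two rounds \cite{baris}. We use that communication model. Our interactions involve six edges and pass through two ranks, so the target's position cannot be recovered by deleting its record from the neighborhood of one witness. Eitan et al.\ gave the covering criterion for indistinguishability \cite{eitan}. De Santis et al.\ recover the homeomorphism type of a triangulated surface by refining pairs of vertices, with cyclic orders supplied \cite{desantis}. We know of no earlier result connecting color refinement to hyperbolic volume. Table~\ref{tab:prior} summarizes the differences.

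\begin{table}[ht]
\centering
\footnotesize
\begin{tabularx}{\textwidth}{@{}p{0.21\textwidth}XX@{}}
\toprule
Result & Information used & Conclusion \\
\midrule
Baris \cite{baris} & Cover relations and ranks. & Same stable partition as four-channel refinement. \\
Eitan et al.\ \cite{eitan} & Higher-order neighborhoods. & Orientability, planarity and homology are not determined. \\
De Santis et al.\ \cite{desantis} & Vertex pairs and cyclic orders. & The type of a surface is determined. \\
Luo and Yang \cite{ly} & The full triangulation and its cone angles. & The ideal or hyperideal polyhedral metric is unique. \\
This paper & One stable color, from cover relations and ranks. & Whether an ideal triangulation is geometric is determined; if it is, so are its shapes and its volume per tetrahedron. \\
\bottomrule
\end{tabularx}
\caption{The input to each result and what it shows.}
\label{tab:prior}
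\end{table}

\paragraph{Convex programs and hyperbolic structures.}
The variational approach to the gluing equations is due to Casson and Rivin \cite{rivin,fg}. We use its dual form, with the convex extensions of Bobenko, Pinkall and Springborn \cite{bps} and of Luo and Yang \cite{ly}. Our network discretizes a curvature flow of the kind introduced by Luo \cite{luo}. Averaging over color classes is an established technique for linear programs \cite{gkms} and for graph networks that represent them \cite{chen}. There, refinement runs on the constraint graph of the program. The new step here is to show that the Hasse graph supplies the gradient, although it does not display the constraints.

\paragraph{Reconstruction and mutation.}
Recovering a labeled tetrahedron from its faces is a small case of the reconstruction problem \cite{kelly}, from which we borrow the words card and deck. Ruberman showed that certain regluings, called mutations, preserve volume \cite{ruberman}. Chesebro and DeBlois used Bloch invariants to study commensurability of link complements and their mutants \cite{cd}. We use the same invariant. Our examples combine layered solid tori \cite{gs} with the reflection construction for Coxeter groups \cite{davis}.

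\section{Background and Mathematical Framework}

\subsection{Refinement on the face poset}

Complexes are finite and simplicial, and $K_j$ is the set of $j$-dimensional cells of $K$. Write $p\lessdot q$ when $p$ is a face of $q$ of codimension one. These pairs are the edges of the Hasse graph, whose adjacency is written $\sim_H$. Starting from $h_0(p)=\dim p$, put
\[
 h_{t+1}(p)=\Hash\bigl(h_t(p),\MSet{h_t(q):q\sim_Hp}\bigr),
\]
with one injective hash for all complexes being compared. The partition eventually stops changing, and its classes are the \emph{stable colors}. The notation $a\preceq b$ means that the coloring $a$ refines $b$.

\begin{definition}[Hasse equivalence]
Let $\Hist_t(K)=\MSet{h_t(p):p\in K}$. Two complexes are Hasse-equivalent if these histograms agree for every $t$.
\end{definition}

Networks are those of \cite{baris}. In a synchronous round, each cell receives one message from each Hasse neighbor and updates its state from their multiset. A message is an arbitrary function of the two endpoint states. Cells know their ranks and have no identifiers. With rank as the only input, the state of $p$ after $t$ rounds is a function of $h_t(p)$.

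\subsection{The tetrahedral channel}

Number the faces of a tetrahedron $1,\dots,4$, and let $ij$ be the edge common to faces $i$ and $j$. A \emph{labeling} $x=(x_{ij})$ assigns elements of an arbitrary set to the six edges. The group $S_4$ acts by renumbering the faces.

\begin{definition}[Tetrahedral channel]
An \emph{interaction} assigns to each labeling $x$ six elements $\theta_{ij}(x)$ of a real vector space, with $\theta_{\pi(i)\pi(j)}(\pi x)=\theta_{ij}(x)$ for $\pi\in S_4$. Given edge labels $\ell$ on $K$, its \emph{channel} is
\[
 \Theta(e)=\sum_{\sigma\in K_3,\ \sigma\supset e}\theta_e(\ell|_\sigma).
\]
\end{definition}

If the labels are lengths and $\theta$ gives dihedral angles, then $2\pi-\Theta(e)$ is the curvature at $e$. The \emph{degree} of an edge is the number of tetrahedra containing it. Upward messages give each triangle its \emph{card} and each tetrahedron its \emph{deck},
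\[
 d(\tau)=\MSet{\ell_e:e\lessdot\tau},\qquad
 D(\sigma)=\MSet{d(\tau):\tau\lessdot\sigma}.
\]
The difficulty lies in the return trip. Two edges of a triangle may have equal labels and different dihedral angles, and the triangle must send both the same message.

\subsection{Ideal triangulations and hyperbolic edge lengths}
\label{sec:geometry}

\begin{definition}[Geometric ideal triangulation]
An \emph{ideal triangulation} is a connected three-dimensional complex $K$ whose vertex links are closed connected surfaces. Removing small open neighborhoods of the vertices leaves a compact manifold $M(K)$. We call $K$ \emph{geometric} in either of two cases.
\begin{itemize}
\item \emph{Cusped type:} $K$ minus its vertices has a complete hyperbolic metric in which every tetrahedron is a nondegenerate ideal tetrahedron.
\item \emph{Hyperideal type:} $M(K)$ has a hyperbolic metric with totally geodesic boundary in which every tetrahedron is a truncated hyperideal tetrahedron.
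\end{itemize}
The volume of this metric is $\vol(K)$.
\end{definition}

Both types are plentiful. Every cusped hyperbolic three-manifold has a finite cover that is glued from nondegenerate ideal tetrahedra \cite{lst}. Every ideal triangulation with all edge degrees at least ten is geometric of hyperideal type \cite{fgh}.

A tetrahedron of either type is described by six edge lengths. In the cusped type these are signed distances between horospheres chosen at its vertices. Let $\Omega\subset\R^6$ be the open set of length vectors that occur for a given type. We use the following facts from \cite[Lemma~2.1, Proposition~2.10, Sections~3--5]{ly}.

\begin{enumerate}[label=(H\arabic*)]
\item There is an $S_4$-invariant convex $C^1$ function $\cov:\R^6\to\R$ with partial derivatives in $[0,\pi]$. On $\Omega$ these derivatives are the dihedral angles $\alpha_e$, and $\cov(x)=2\vol(x)+\sum_e\alpha_ex_e$.
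\item In the cusped type, form the three numbers $\exp((x_e+x_{\bar e})/2)$, where $\bar e$ is opposite to $e$. Then $x\in\Omega$ exactly when these are the sides of a nondegenerate Euclidean triangle. The angle opposite a side is the dihedral angle at both corresponding edges, and these angles determine the ideal tetrahedron. Outside $\Omega$, some partial derivative of $\cov$ vanishes.
\item In the hyperideal type, a point of $\Omega$ is determined by its dihedral angles; see also \cite{bb}.
\item $K$ is geometric exactly when some $\ell\in\R^{K_1}$ has $\ell|_\sigma\in\Omega$ for every $\sigma$ and total angle $2\pi$ at every edge. We call such an $\ell$ a \emph{geometric length vector}.
\end{enumerate}

No separate completeness equation occurs in (H4), because faces are glued by isometries that match the horospheres.

\section{Results and Analysis}

\subsection{Exact simulation of the tetrahedral channel}

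\begin{theorem}[Four-round identity]
\label{thm:four}
For every interaction $\theta$ there is a function $\gamma$ such that, on every complex and for all edge labels,
\begin{equation}
\label{eq:four}
 \Theta(e)=\sum_{\tau\gtrdot e}\ \sum_{\sigma\gtrdot\tau}
 \gamma\bigl(\ell_e,d(\tau),D(\sigma)\bigr).
\end{equation}
Four Hasse rounds therefore compute the channel exactly. For scalar labels and values, twelve real coordinates per cell suffice besides the rank, with no bound on degrees. Some interactions cannot be computed in three rounds.
\end{theorem}

An edge hears from a tetrahedron through two triangles, and only the sum of the two messages has to be correct. For the edges carrying a given label, this is a linear system in four unknowns. It can be inconsistent only if those edges contain a four-cycle. Such a cycle forces enough symmetry on the labeling to make the system consistent.

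\begin{corollary}[Round sandwich for the tetrahedral channel]
\label{cor:sandwich}
Let $k_t$ be Hasse refinement in which each edge also receives, in every round, the multiset of isomorphism types of the edge-colored tetrahedra containing it, rooted at that edge. Then $h_{4t}\preceq k_t\preceq h_t$.
\end{corollary}

The analogous statement fails for squares. On the $4\times4$ square torus, label horizontal edges $0$ and vertical edges $1$. For comparison, give both edges leaving $(i,j)$ in a positive direction the label $i+j\bmod2$. In both labelings, every vertex and every square meets two edges of each label, so refinement never separates them. Yet opposite sides of a square agree in the first labeling and differ in the second.

The function $\gamma$ need not be continuous. Proposition~\ref{prop:continuous} gives continuous approximations when $\theta$ is continuous.

\subsection{Stable colors determine the geometry}

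\begin{theorem}[Volume theorem]
\label{thm:volume}
Let $K$ and $L$ be ideal triangulations, and suppose that some cell of $K$ and some cell of $L$ have the same stable color. If $K$ is geometric, then $L$ is geometric of the same type, tetrahedra of equal stable color are isometric, and
\[
 \frac{\vol(K)}{|K_3|}=\frac{\vol(L)}{|L_3|}.
\]
In particular, if $K$ is geometric and $L$ is Hasse-equivalent to it, then they are glued from the same multiset of hyperbolic tetrahedra and have equal volume.
\end{theorem}

Hyperbolicity of $M(L)$ is part of the conclusion. The proof considers the convex function
\begin{equation}
\label{eq:F}
 F_K(\ell)=\sum_{\sigma\in K_3}\cov(\ell|_\sigma)-2\pi\sum_{e\in K_1}\ell_e.
\end{equation}
A geometric length vector minimizes it, with value $2\vol(K)$. By Theorem~\ref{thm:four}, if lengths are constant on color classes, then so is the gradient. It follows that averaging a minimizer over color classes gives another minimizer with the same angles. The averaged lengths can then be copied to $L$. Appendix~\ref{app:angle} applies this argument to angle structures, with no geometric hypothesis.

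\subsection{Equivalent triangulations without common covers}

For triangulations with a common finite cover, equality of the volume ratios follows from multiplicativity. Hasse equivalence is a much coarser relation.

\begin{theorem}[Incommensurable families]
\label{thm:family}
For every $m\geq2$ there are $m+1$ pairwise Hasse-equivalent geometric triangulations of orientable cusped manifolds, no two of which have homeomorphic finite covers. All of them, for all $m$, realize one table of nine colors with Hasse degree at most $64$.
\end{theorem}

Each manifold is assembled from copies of a solid torus and of its mirror image. Changing the proportion of mirror images rearranges the tetrahedra around certain edges and preserves all incidence counts. The volume stays fixed, but the Galois conjugates of the shapes record the proportion.

\subsection{Sharpness of linear depth}

\begin{theorem}[Depth needed for the volume]
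\label{thm:depth}
If two geometric triangulations with $n$ tetrahedra have equal histograms at round $30n$, their volumes agree. Conversely, there is a constant $c>0$ such that, for infinitely many $n$, two geometric triangulations $K,L$ of cusped type with $n$ tetrahedra satisfy
\[
 \Hist_t(K)=\Hist_t(L)\quad(0\leq t\leq cn),\qquad
 |\vol(K)-\vol(L)|\geq cn.
\]
Their edge degrees are at most eight, and their dihedral angles are at least $\pi/8$.
\end{theorem}

The examples contain two long tubes with the same local combinatorics. One closes up and the other is capped, which gives them different hyperbolic shapes along their entire lengths. Moving layers from one tube to the other changes the volume. Refinement notices only after information has crossed half a tube. Vertex degrees in these examples are unbounded. Since $h_{2t}\preceq g_t$ \cite{baris}, four-channel refinement also needs linear depth.

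\subsection{A network of constant width}

\begin{theorem}[Approximation at small depth]
\label{thm:network}
For each type and each $T\geq1$ there is a Hasse network of depth $4T$, with thirteen real coordinates per cell besides the rank and with a sum readout $V_T$, that has the following property. If $K$ is geometric of that type, with edge degrees at most $\Delta$ and a geometric length vector $\ell^*$, then
\[
 0\leq V_T(K)-\vol(K)\leq
 \frac{\|\ell^*\|_2^2+6\pi^2\Delta|K_3|}{4\sqrt T}.
\]
The only input to the network is the rank of each cell.
\end{theorem}

The network performs gradient descent on \eqref{eq:F}, using four rounds per step. By Theorem~\ref{thm:depth}, no network can have an error per tetrahedron that tends to zero at a rate depending only on $\Delta$ and the depth.

\section{Discussion}

Hasse refinement forgets enough of the gluing to lose the commensurability class of a manifold. On tetrahedra it retains enough to evaluate curvature, and convexity turns that local ability into a global conclusion. The example on squares shows that the first step depends on the shape of the cells.

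The volume theorem requires one of the two triangulations to be geometric. We do not prove that refinement determines the volume for arbitrary triangulations of a hyperbolic manifold, and we do not treat closed manifolds. Theorem~\ref{thm:four} still holds in those settings, but we lack a convex function whose minimum is the hyperbolic structure. The networks are specified by exact real functions, and we make no claim about training.

The main open question is whether Hasse-equivalent triangulations of closed three-manifolds always have the same simplicial volume. It would also be useful to know for which higher-dimensional simplices an identity like \eqref{eq:four} holds.

\appendix

\section{Technical Setup and Proofs}

\subsection{Equitable colorings}
\label{app:equitable}

A coloring of a disjoint union of complexes is \emph{equitable} if it refines rank and each cell of color $i$ has the same number $n_{ij}$ of Hasse neighbors of color $j$. These numbers form its \emph{table}. The stable coloring is equitable. By induction on $t$, every equitable coloring refines $h_t$. Hence complexes with a common table and equal class sizes are Hasse-equivalent.

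Suppose two connected complexes share a color. Following Hasse edges shows that they have the same set of colors. In either complex the class sizes satisfy $N_in_{ij}=N_jn_{ji}$, so the two lists of class sizes are proportional.

\subsection{Proof of the four-round identity}

For a labeling $x$, let $d_i$ be the card of face $i$. Regard labels as basis elements of a free abelian group, so that $d_i=\sum_{j\ne i}x_{ij}$.

\begin{lemma}[Cards and decks]
\label{lem:deck}
Labelings with equal decks differ by an element of $S_4$. If two faces have equal cards, an automorphism of the labeling takes one to the other.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ have equal decks, and renumber so that their cards agree face by face. We have
\[
 d_1+d_2-d_3-d_4=2(x_{12}-x_{34}),
\]
and similarly for the other two pairs of opposite edges. Call a pair \emph{constant} if its two labels agree. The identity shows that $x$ and $x'$ have the same constant pairs and agree edge by edge on the other pairs. The card $d_1$ then shows that the constant pairs carry the same multiset of labels in $x$ and $x'$.

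If at most one pair is constant, then $x=x'$. If exactly two are, say $\{13,24\}$ and $\{14,23\}$, the transposition $(12)$ exchanges them and fixes the edges $12$ and $34$. If all three are constant, $S_4$ induces every permutation of them. This proves the first claim.

For the second, suppose $d_1=d_2$, so that $x_{13}+x_{14}=x_{23}+x_{24}$. If $x_{13}=x_{23}$ and $x_{14}=x_{24}$, then $(12)$ is an automorphism. Otherwise $x_{13}=x_{24}$ and $x_{14}=x_{23}$, and $(12)(34)$ is one.
\end{proof}

\begin{lemma}[Splitting an interaction between two faces]
\label{lem:split}
There is a function $\gamma$ such that every labeling $x$, with deck $D$, satisfies
\[
 \theta_{ij}(x)=\gamma(x_{ij},d_i,D)+\gamma(x_{ij},d_j,D)
 \qquad\text{for all }i\ne j.
\]
\end{lemma}

\begin{proof}
Fix a deck $D$, one labeling $x$ with that deck, and a label $s$. Let $H$ be the graph on $\{1,2,3,4\}$ whose edges are the pairs $ij$ with $x_{ij}=s$. We first solve
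\begin{equation}
\label{eq:system}
 u_i+u_j=\theta_{ij}(x)\qquad(ij\in H).
\end{equation}

If $H$ has no four-cycle, it is a forest, or a triangle with at most one pendant edge. The three equations of a triangle are solvable, and any solution extends across a pendant edge. Thus \eqref{eq:system} is solvable.

Suppose $H$ contains a four-cycle, say $13,32,24,41$. Then $(12)$ and $(34)$ are automorphisms of $x$, so $\theta$ has the value $\theta_{13}$ on all four edges. If $H$ is complete, all six values agree and $u_i=\theta_{13}/2$ is a solution. Otherwise we may assume $34\notin H$, and a solution is
\[
 u_1=u_2=\tfrac12\theta_{12},\qquad u_3=u_4=\theta_{13}-\tfrac12\theta_{12}.
\]

The automorphism group of $x$ preserves \eqref{eq:system}. Averaging over it gives an invariant solution. By Lemma~\ref{lem:deck}, its coordinate $u_i$ depends only on $d_i$, and we set $\gamma(s,d_i,D)=u_i$. Every other labeling with deck $D$ is a renumbering of $x$, so it satisfies the identity too. Set $\gamma=0$ at all unused arguments.
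\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Exactly two triangles lie between an edge and a tetrahedron containing it. Summing Lemma~\ref{lem:split} over the tetrahedra containing $e$ gives \eqref{eq:four}.

In round one, each triangle stores its card. In round two, each tetrahedron stores its deck, which has twelve entries. In round three, each triangle $\tau$ stores $\sum_{\sigma\gtrdot\tau}\gamma(s,d(\tau),D(\sigma))$ for the three entries $s$ of its card. In round four it sends each edge the value belonging to that edge's label, and the edge adds what it receives.

For the lower bound, let $\theta_e$ be the label of the opposite edge. In a single tetrahedron, opposite edges have Hasse distance four. After three rounds the state of one is independent of the label of the other.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sandwich}]
The right refinement holds because the update for $k$ contains the Hasse update. For the left, assume $h_{4t}\preceq k_t$. Use $k_t$ as the edge labels, and let $\theta_e$ be a basis vector indexed by the rooted isomorphism type. By Theorem~\ref{thm:four}, $h_{4t+4}(e)$ determines the additional multiset. The rest of the update is determined by $h_{4t+1}$.
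\end{proof}

\begin{proposition}[Continuous messages]
\label{prop:continuous}
Let $\theta$ be scalar and continuous on $I^6$, where $I$ is a compact interval. For every $\varepsilon>0$, some continuous $\gamma$ satisfies the identity of Lemma~\ref{lem:split} on $I^6$ with error at most $\varepsilon$.
\end{proposition}

\begin{proof}
For each $x$, choose a continuous function $\gamma_x(s,d)$ that agrees with $\gamma(s,d,D(x))$ at the finitely many arguments used by $x$. It satisfies the identity within $\varepsilon$ on an $S_4$-invariant neighborhood of $x$. By Lemma~\ref{lem:deck} and compactness, the deck map is a homeomorphism from $I^6/S_4$ onto its image. Take a finite partition of unity $\psi_k(D)$ subordinate to these neighborhoods. The function $\sum_k\psi_k(D)\gamma_{x_k}(s,d)$ has the required property, because the identity is linear in $\gamma$.
\end{proof}

\subsection{Proof of the volume theorem}

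Let $\phi:\R^6\to\R$ be convex, differentiable and $S_4$-invariant. Define $F_K^\phi$ by \eqref{eq:F} with $\phi$ in place of $\cov$.

\begin{lemma}[Transfer of critical points]
\label{lem:transfer}
Let connected complexes $K$ and $L$ share a stable color, and let $\ell^*$ be a critical point of $F_K^\phi$. Assign to each edge of $K\sqcup L$ the mean $\bar\ell$ of $\ell^*$ over the edges of $K$ with its stable color. Then $\bar\ell$ is critical for both $F_K^\phi$ and $F_L^\phi$, and
\[
 \nabla\phi(\bar\ell|_\sigma)=\nabla\phi(\ell^*|_\sigma)\qquad(\sigma\in K_3).
\]
\end{lemma}

\begin{proof}
Every color of $L$ occurs in $K$, so $\bar\ell$ is defined. The gradient $\theta=\nabla\phi$ is an interaction, and the partial derivative of $F^\phi$ at an edge is $\Theta(e)-2\pi$. For the labels $\bar\ell$, equitability makes cards and decks functions of the stable color. By \eqref{eq:four}, the same is true of $\Theta(e)$ on $K\sqcup L$.

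Write $F=F_K^\phi$. The vector $\ell^*-\bar\ell$ sums to zero over each color class of $K$, and $\nabla F(\bar\ell)$ is constant on each class. Convexity gives
\[
 F(\ell^*)\geq F(\bar\ell)+\langle\nabla F(\bar\ell),\ell^*-\bar\ell\rangle=F(\bar\ell).
\]
Since $\ell^*$ is a minimizer, so is $\bar\ell$. Thus $\Theta=2\pi$ on every edge color, and $\bar\ell$ is also critical on $L$.

Finally, $F(\bar\ell)=F(\ell^*)$ and $\nabla F(\ell^*)=0$ give
\[
 0=\sum_{\sigma\in K_3}\Bigl(\phi(\bar\ell|_\sigma)-\phi(\ell^*|_\sigma)
 -\bigl\langle\nabla\phi(\ell^*|_\sigma),\,\bar\ell|_\sigma-\ell^*|_\sigma\bigr\rangle\Bigr).
\]
Each summand is nonnegative and therefore zero. Hence $\bar\ell|_\sigma$ minimizes $y\mapsto\phi(y)-\langle\nabla\phi(\ell^*|_\sigma),y\rangle$, which proves the equality of gradients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
By (H1) and (H4), a geometric length vector $\ell^*$ is critical for $F_K$. Apply Lemma~\ref{lem:transfer} with $\phi=\cov$, and fix $\sigma\in K_3$. We claim that $\bar\ell|_\sigma$ lies in $\Omega$ and describes a tetrahedron isometric to the original one.

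In the cusped type, all partial derivatives at $\bar\ell|_\sigma$ are the original positive angles, and (H2) gives the claim. In the hyperideal type, the points where $\nabla\cov$ has a given value form a convex set. By (H3) and openness of $\Omega$, the point $\ell^*|_\sigma$ is isolated in this set. Hence $\bar\ell|_\sigma=\ell^*|_\sigma$.

Tetrahedra of equal color have equal decks under $\bar\ell$. By Lemma~\ref{lem:deck}, their length vectors agree up to $S_4$. Every tetrahedron of $L$ therefore has its length vector in $\Omega$, and tetrahedra of equal color are isometric. Since $\bar\ell$ is critical on $L$, all total angles are $2\pi$, and $L$ is geometric by (H4). Class sizes are proportional by Section~\ref{app:equitable}, which gives the volume formula.
\end{proof}

\subsection{A mirror construction}

Both families of examples use the following data.
\begin{itemize}
\item A triangulated torus $S$ is tiled by \emph{polygons}, which are triangulated discs without interior vertices. Four distinct polygons meet at every vertex. An edge is a \emph{side} if it lies in two polygons and a \emph{diagonal} if it lies in one.
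\item For each element $g$ of a finite Coxeter group $W$, there is a connected three-dimensional complex $X_g\supset S$. These complexes have a common vertex set. The link of a vertex of $S$ is a disc bounded by its link in $S$, and any other vertex link is a closed connected surface. Each polygon is \emph{full} in $X_g$: it contains every simplex whose vertices it contains.
\item Each polygon $Q$ has a Coxeter generator $s_Q$, and every generator is used. Polygons with a common vertex have commuting generators. Distinct polygons that meet a common simplex of some $X_g$ have distinct generators.
\end{itemize}
Take disjoint copies of the $X_g$, and glue $X_g$ to $X_{gs_Q}$ along $Q$ by the identity.

\begin{lemma}[Mirror gluing]
\label{lem:mirror}
The result is an ideal triangulation. A simplex lying in $k$ polygons is shared by $2^k$ copies.
\end{lemma}

\begin{proof}
For a simplex $p$, let $J(p)$ be the set of generators of the polygons containing it. Its copies in $X_g$ and $X_{g'}$ are identified exactly when $g^{-1}g'$ lies in the subgroup $W_{J(p)}$ generated by $J(p)$. This subgroup has order $2^k$.

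A generator that belongs to $J(v)$ for every vertex $v$ of $p$ comes from a single polygon, which contains $p$ by fullness. Thus $J(p)=\bigcap_vJ(v)$. In a Coxeter group $W_I\cap W_J=W_{I\cap J}$, so $W_{J(p)}=\bigcap_vW_{J(v)}$. Two simplices are therefore identified whenever all their vertices are, and the result is simplicial.

At a vertex of $S$, sixteen discs are glued along their boundary arcs, four around each corner. They form a closed connected surface. Other links are unchanged. The complex is connected because the $s_Q$ generate $W$.
\end{proof}

\subsection{Proof of incommensurability}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
\emph{The piece.}
Let $X$ have vertex set $\Z/15$ and tetrahedra
\[
 A_i=i+\{0,1,2,3\},\qquad B_i=i+\{0,1,3,4\}.
\]
The displayed vertex orders give a coherent, translation-invariant orientation. The edge $\{i,i+k\}$ has \emph{span} $k$, for $k=1,2,3,4$. The link of $0$ is a disc of eight triangles bounded by the cycle $1,4,3,-1,-4,-3$. The boundary $S$ of $X$ is the square grid on the torus with steps $1$ and $4$. Its squares are $Q_j=j+\{0,1,4,5\}$, with diagonals $j+\{1,4\}$. Thus sides have span $1$ or $4$, diagonals have span $3$, and interior edges have span $2$.

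Multiplication by $4$ is an involution of $\Z/15$. It preserves $S$ and its squares, and exchanges spans $1$ and $4$. It reverses the orientation of $S$, because it transposes two vertices of the triangle $\{0,1,4\}$. Let $X'$ be the image of $X$. Each square is full in $X$ and in $X'$, since neither has an edge with difference $\pm5$.

\emph{The gluing.}
The squares $Q_0$ and $Q_2$ are disjoint. Let $W=G\times(\Z/2)^{13}$, where $G$ is dihedral of order $2m$. Assign the two generators of $G$ to $Q_0$ and $Q_2$, and the other thirteen generators to the remaining squares. Write $|g|$ for the parity of word length. Choose a function $\epsilon:G\to\Z/2$ that takes the value $1$ exactly $k$ times, where $0\leq k\leq m$, and pull it back to $W$. Put $X_g=X$ if $|g|+\epsilon(g)=0$, and $X_g=X'$ otherwise. Lemma~\ref{lem:mirror} gives an ideal triangulation $K^{(k)}$.

Every side lies in some square $Q$ other than $Q_0$ and $Q_2$. Multiplication by $s_Q$ changes $|g|$ and preserves $\epsilon$. Hence the four pieces around a side are two copies of $X$ and two of $X'$. Identify each $X'$ with $X$ through multiplication by $4$. Then each side has span $1$ in two of its pieces and span $4$ in the other two.

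\emph{The colors.}
Color cells by their orbits in $X$ under the maps $i\mapsto\pm i+j$, and merge spans $1$ and $4$. Let $T_2,T_3,T_4$ be the classes of $\{0,1,2\},\{0,1,3\},\{0,1,4\}$. Counting incidences in $X$ and applying Lemma~\ref{lem:mirror} gives the following table.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Color & Immediate faces & Immediate cofaces\\
\midrule
vertex & & 16 sides, 16 diagonals, 32 interior edges\\
side & 2 vertices & $4T_2,\ 4T_3,\ 4T_4$\\
diagonal & 2 vertices & $4T_3,\ 2T_4$\\
interior edge & 2 vertices & $T_2,\ 2T_3$\\
$T_2$ & 2 sides, interior edge & $2A$\\
$T_3$ & side, diagonal, interior edge & $A,\ B$\\
$T_4$ & 2 sides, diagonal & $2B$\\
$A$ & $2T_2,\ 2T_3$ &\\
$B$ & $2T_3,\ 2T_4$ &\\
\bottomrule
\end{tabular}
\end{center}
Neither the table nor the number $30|W|$ of tetrahedra depends on $k$. The $K^{(k)}$ are therefore Hasse-equivalent.

\emph{The metric.}
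The cubic $w^3+2w^2+1$ is irreducible with discriminant $-59$, so its Galois group is $S_3$. Its real root is less than $-2$ and its roots sum to $-2$. Hence its root $w$ in the upper half-plane has positive real part. Let $a,b,c\in(0,\pi/2)$ be the arguments of $w,w+1,w+2$. From $w^2(w+2)=-1$ we obtain $2a+c=\pi$ and $|w(w+2)|=|w+2|^{1/2}$.

Give sides length $0$, diagonals length $2\log|w+1|$, and interior edges length $\log|w+2|$. The triangle in (H2) has vertices $-2,-1,w$ for $A_i$, and vertices $0,1,(w+1)^2$ for $B_i$. Both are nondegenerate. Indexed by the spans of opposite edges, the angles are
\[
\begin{array}{llll}
 A_i: & (1,1)\mapsto b-c, & (2,2)\mapsto\pi-b, & (1,3)\mapsto c,\\[2pt]
 B_i: & (1,1)\mapsto a+c-2b,\quad & (3,3)\mapsto\pi-a-c,\quad & (2,4)\mapsto2b.
\end{array}
\]
Within one piece, the total angles at spans $1,2,3,4$ are $\pi-2b$, $2\pi$, $\pi$ and $2b$. After gluing, every total angle is $2\pi$. By (H4), each $K^{(k)}$ is geometric of cusped type.

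Give $X_g$ the orientation of $X$ multiplied by $(-1)^{\epsilon(g)}$, using the identification above. It induces on $S$ the orientation of $\partial X$ multiplied by $(-1)^{|g|}$. Adjacent pieces induce opposite orientations, so the manifold is oriented. A fraction $f=k/(2m)$ of its pieces are mirror images of the oriented piece $X$.

\emph{The invariant.}
Let $z_\sigma$ be the shape parameters of a geometric triangulation of an oriented cusped manifold $M$. Neumann and Yang proved that the class $\sum_\sigma[z_\sigma]$ in the pre-Bloch group of $\mathbb C$ depends only on $M$ \cite{ny}. Field automorphisms of $\mathbb C$ act on this group, and the Bloch--Wigner dilogarithm $\mathcal D$ is a homomorphism from it to $\R$. The value $\mathcal D(z_\sigma)$ is the volume of $\sigma$, and $\mathcal D(\bar z)=\mathcal D(1/z)=-\mathcal D(z)$. Lifting the triangulation shows that the set
\[
 \mathcal R(M)=\Bigl\{\frac1{\vol(M)}\sum_\sigma\mathcal D(\psi z_\sigma):\psi\in\operatorname{Aut}(\mathbb C)\Bigr\}
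\]
is unchanged by finite covers.

In the oriented piece $X$, all $A_i$ have the same parameter $z_A$ at their span-two edges. It lies in $\Q(\omega)$, where $\omega$ is $w$ or $\bar w$, because it is a ratio of edge vectors of the triangle $-2,-1,w$ or of its mirror image. The gluing equation at an interior edge gives $z_B=z_A^{-2}\in\Q(\omega)$. Put $v=\mathcal D(z_A)+\mathcal D(z_B)>0$.

Under $\psi$, a pair $A_i,B_i$ in an unmirrored piece contributes $v$, $-v$ or $0$, according as $\psi\omega$ is $\omega$, $\bar\omega$ or the real root. A mirrored piece has parameters $1/\bar z_A$ and $1/\bar z_B$. Its pair contributes $v$, $-v$ or $0$, according as $\psi\bar\omega$ is $\bar\omega$, $\omega$ or the real root. All six permutations of the roots occur, so
\[
 \mathcal R=\{\pm1,\ \pm f,\ \pm(1-f)\}.
\]
Reversing orientation replaces $f$ by $1-f$ and preserves this set. Homeomorphic finite covers are isometric by Mostow--Prasad rigidity, and so have equal sets $\mathcal R$. Since $\mathcal R$ determines $f\in[0,\frac12]$, the $m+1$ manifolds are pairwise incommensurable.
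\end{proof}

\subsection{Proof of the depth bound}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
The two complexes have at most $30n$ cells together, so their joint coloring is stable by round $30n$. Theorem~\ref{thm:volume} gives the first statement.

\emph{The torus.}
Tile the flat torus $\R^2/\langle(4,4),(p,0)\rangle$ by unit squares, and cut each square along its diagonal of direction $(1,1)$. These diagonals form $p$ disjoint four-cycles. Between consecutive cycles lies a \emph{band} of eight triangles, arranged as in a square antiprism.

Erase the diagonal of one square and subdivide that square as follows. On each of its four sides, erect inward an isosceles triangle with base angles $\pi/8$. Join the four apexes to form a smaller square. This creates a band of four triangles with angles $(3\pi/4,\pi/8,\pi/8)$ and four with angles $(\pi/4,3\pi/8,3\pi/8)$. Repeat until there are $q$ nested bands, and cut the last square along a diagonal. For large $p$ and $q$, the result is a triangulated flat torus $S_{p,q}$ with $8(p+q)$ triangles and vertex degrees at most eight.

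At each edge, add the two opposite angles. The sum is $\pi$ at the diagonals of squares and at the edges of every nested square except the last. It is $\pi/2$ at every other edge. Deleting the edges with sum $\pi$ leaves a tiling by full polygons, four at each vertex. It has four pentagons around the outer nested square, four triangles around the last one, and quadrilaterals elsewhere. Its sides have angle sum $\pi/2$ and its diagonals have angle sum $\pi$.

\emph{The manifold.}
Let every $X_g$ be the cone on $S_{p,q}$. Each polygon meets a common simplex with boundedly many others. A greedy assignment of generators therefore satisfies the hypotheses of Lemma~\ref{lem:mirror} with $W=(\Z/2)^r$, for an absolute constant $r$. Call the resulting triangulation $K_{p,q}$. Its edge degrees are at most eight.

Give edges through a cone point length $0$, and give an edge of Euclidean length $\lambda$ in $S_{p,q}$ length $2\log\lambda$. By (H2), the dihedral angles of each tetrahedron are the angles of its base triangle. The total angle is $2\pi$ at edges through a cone point, since the torus is flat. It is $4\cdot\pi/2$ at sides and $2\cdot\pi$ at diagonals. Hence $K_{p,q}$ is geometric, and
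\begin{gather*}
 \vol(K_{p,q})=2^r(pU_0+qU_1),\\
 U_0=8\vol(\tfrac\pi2,\tfrac\pi4,\tfrac\pi4),\qquad
 U_1=4\vol(\tfrac{3\pi}4,\tfrac\pi8,\tfrac\pi8)+4\vol(\tfrac\pi4,\tfrac{3\pi}8,\tfrac{3\pi}8).
\end{gather*}
The volume of an ideal tetrahedron is strictly concave in its angles \cite[Lemma~2.3]{ly}, so $U_1<U_0$. Take $K=K_{N,2N}$ and $L=K_{2N,N}$. Each has $n=24\cdot2^rN$ tetrahedra, and their volumes differ by $n(U_0-U_1)/24$.

\emph{The histograms.}
Let $Y_0\subset S_{p,q}$ consist of what remains of the four flat bands that meet the subdivided square, together with the first and last nested bands and the last square. Its complement consists of two tubes, each with at least $N-4$ bands. Let $Y_t$ be $Y_0$ enlarged by $t$ closed bands at each of the four tube ends. For $2t<N-4$, this subcomplex is the same for $K$ and $L$, including its sides and diagonals.

Every cell other than a cone point is a copy of a cell of $S_{p,q}$, called its base, or of the cone on that base. Its \emph{$t$-type} records whether it is a cone. The type also records the base itself if the base lies in $Y_t$. Otherwise it records only whether the base is a vertex, side, diagonal or triangle. Cone points form one further type. The number of cells of each type depends only on $p+q$.

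We claim that, while $2(t+2)<N-4$, the $(t+1)$-type determines the $t$-type and the multiset of neighboring $t$-types, in the same way in $K$ and $L$. By Lemma~\ref{lem:mirror}, the multiplicities caused by gluing depend only on the types, so it suffices to check one cone. There are three cases.
\begin{itemize}
\item If the base lies in $Y_{t+1}$, all neighboring bases lie in the common subcomplex $Y_{t+2}$.
\item If the base lies outside $Y_{t+1}$, all neighboring bases lie outside $Y_t$. In either tube, a vertex meets four sides and two diagonals, each edge meets two vertices and two triangles, and a triangle has two sides and one diagonal.
\item A cone point has one neighbor for each vertex of $S_{p,q}$, and the numbers of these by type depend only on $p+q$.
\end{itemize}
By induction, $h_t$ is a common function of the $t$-type for $t\leq N/2-4$. The histograms agree in this range, and $N$ is a fixed multiple of $n$.
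\end{proof}

\subsection{Proof of the network bound}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Put $\eta=T^{-1/2}$, $\ell^0=0$ and $\ell^{t+1}=\ell^t-\eta\nabla F_K(\ell^t)$. Each step takes four rounds by Theorem~\ref{thm:four}. A tetrahedron can evaluate $\cov(\ell^t|_\sigma)$ from its deck by Lemma~\ref{lem:deck}. With one accumulator at each edge and each tetrahedron, a sum readout returns
\[
 V_T(K)=\frac1{2T}\sum_{t=0}^{T-1}F_K(\ell^t).
\]
This is at least $\vol(K)$, since $\min F_K=F_K(\ell^*)=2\vol(K)$.

By (H1), the partial derivative at $e$ has absolute value at most $\pi\deg e$. Degrees sum to $6|K_3|$, so $\|\nabla F_K\|^2\leq C:=6\pi^2\Delta|K_3|$. Convexity gives the usual estimate
\[
 \|\ell^{t+1}-\ell^*\|^2\leq\|\ell^t-\ell^*\|^2
 -2\eta\bigl(F_K(\ell^t)-F_K(\ell^*)\bigr)+\eta^2C.
\]
Summing over $t<T$ and dividing by $4\eta T$ gives $V_T(K)-\vol(K)\leq(\|\ell^*\|^2+C)/(4\sqrt T)$.
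\end{proof}

\section{An Angle-Structure Criterion}
\label{app:angle}

A \emph{strict angle structure} assigns a positive angle to each pair of opposite edges in each tetrahedron. The three angles of a tetrahedron sum to $\pi$, and the angles around each edge sum to $2\pi$. By the theorem of Casson and Lackenby, an orientable manifold with such an ideal triangulation has a complete hyperbolic metric on its interior \cite{lackenby,fg}. The triangulation itself need not be geometric. Refinement determines whether this certificate exists.

\begin{proposition}[Angle structures are determined]
If ideal triangulations $K$ and $L$ share a stable color, then $K$ has a strict angle structure if and only if $L$ does.
\end{proposition}

\begin{proof}
For a pair $q=\{e,\bar e\}$ of opposite edges, put $y_q=(x_e+x_{\bar e})/2$, and let $\phi(x)=2\pi\log\sum_q\exp y_q$. This function is convex and $S_4$-invariant. Its derivative at either edge of $q$ is $\pi\exp y_q/\sum_{q'}\exp y_{q'}$. A critical point of $F^\phi$ therefore gives a strict angle structure.

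Conversely, suppose a strict angle structure exists. Minimize $\sum\alpha\log\alpha$ over the compact polytope of nonnegative angle structures. The minimizer is positive, since otherwise the derivative toward a positive point would be $-\infty$. Lagrange multipliers give numbers $\mu_\sigma$ and $\ell_e$ with $\log\alpha_{\sigma,q}=\mu_\sigma+(\ell_e+\ell_{\bar e})/2$. Since the angles of $\sigma$ sum to $\pi$, they are the partial derivatives of $\phi$ at $\ell|_\sigma$. Thus $\ell$ is critical for $F^\phi$. Lemma~\ref{lem:transfer} now proves both directions.
\end{proof}

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{mantra} R.~Ballester et al. MANTRA: The manifold triangulations assemblage. \emph{ICLR}, 2025.

\bibitem{bb} X.~Bao and F.~Bonahon. Hyperideal polyhedra in hyperbolic 3-space. \emph{Bull. Soc. Math. France} 130, 2002.

\bibitem{baris} N.~Baris. Hasse refinement and message-passing depth for sheaf-inspired learning. arXiv:2611.34968.

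\bibitem{bps} A.~Bobenko, U.~Pinkall and B.~Springborn. Discrete conformal maps and ideal hyperbolic polyhedra. \emph{Geom. Topol.} 19, 2015.

\bibitem{bodnar} C.~Bodnar, F.~Frasca, Y.~G. Wang, N.~Otter, G.~Mont\'ufar, P.~Li\`o and M.~Bronstein. Weisfeiler and Lehman go topological: Message passing simplicial networks. \emph{ICML}, 2021.

\bibitem{chen} Z.~Chen, J.~Liu, X.~Wang, J.~Lu and W.~Yin. On representing linear programs by graph neural networks. \emph{ICLR}, 2023.

\bibitem{cd} E.~Chesebro and J.~DeBlois. Algebraic invariants, mutation, and commensurability of link complements. \emph{Pacific J. Math.} 267, 2014.

\bibitem{davis} M.~W. Davis. \emph{The Geometry and Topology of Coxeter Groups}. Princeton University Press, 2008.

\bibitem{desantis} F.~F. De Santis, S.~L\"uderssen, P.~Indri, N.~M. Kriege, T.~G\"artner and T.~Drucks. Weisfeiler--Leman for embedded graphs: Topological message passing on surfaces. arXiv:2612.49433.

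\bibitem{eitan} Y.~Eitan, Y.~Gelberg, G.~Bar-Shalom, F.~Frasca, M.~Bronstein and H.~Maron. Topological blindspots: Understanding and extending topological deep learning through the lens of expressivity. \emph{ICLR}, 2025.

\bibitem{fgh} K.~Feng, H.~Ge and B.~Hua. Combinatorial Ricci flows and the hyperbolization of a class of compact 3-manifolds. \emph{Geom. Topol.} 26, 2022.

\bibitem{fg} D.~Futer and F.~Gu\'eritaud. From angled triangulations to hyperbolic structures. \emph{Contemp. Math.} 541, 2011.

\bibitem{gkms} M.~Grohe, K.~Kersting, M.~Mladenov and E.~Selman. Dimension reduction via colour refinement. \emph{ESA}, 2014.

\bibitem{gs} F.~Gu\'eritaud and S.~Schleimer. Canonical triangulations of Dehn fillings. \emph{Geom. Topol.} 14, 2010.

\bibitem{kelly} P.~J. Kelly. A congruence theorem for trees. \emph{Pacific J. Math.} 7, 1957.

\bibitem{lackenby} M.~Lackenby. Word hyperbolic Dehn surgery. \emph{Invent. Math.} 140, 2000.

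\bibitem{luo} F.~Luo. A combinatorial curvature flow for compact 3-manifolds with boundary. \emph{Electron. Res. Announc. Amer. Math. Soc.} 11, 2005.

\bibitem{lst} F.~Luo, S.~Schleimer and S.~Tillmann. Geodesic ideal triangulations exist virtually. \emph{Proc. Amer. Math. Soc.} 136, 2008.

\bibitem{ly} F.~Luo and T.~Yang. Volume and rigidity of hyperbolic polyhedral 3-manifolds. \emph{J. Topol.} 11, 2018. Numbering follows arXiv:1404.5365.

\bibitem{ny} W.~D. Neumann and J.~Yang. Bloch invariants of hyperbolic 3-manifolds. \emph{Duke Math. J.} 96, 1999.

\bibitem{nz} W.~D. Neumann and D.~Zagier. Volumes of hyperbolic three-manifolds. \emph{Topology} 24, 1985.

\bibitem{rivin} I.~Rivin. Euclidean structures on simplicial surfaces and hyperbolic volume. \emph{Ann. of Math.} 139, 1994.

\bibitem{ruberman} D.~Ruberman. Mutation and volumes of knots in $S^3$. \emph{Invent. Math.} 90, 1987.

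\end{thebibliography}
\endgroup

\end{document}
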